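\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\X}{X^{l,u}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rhs}{rhs}
\newcommand{\keywords}[1]{\noindent\textbf{\textit{Keywords---}} #1}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\title{Multilinear Sets with Any Number of Monomials\\ and Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\allowdisplaybreaks

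\begin{abstract}
Linearizing $m$ monomials in $n$ binary variables whose sum is bounded from above and below produces the cardinality constrained multilinear set. For $m=2$, Chen, Dash and G\"unl\"uk described its convex hull with two auxiliary variables and inequalities in which the coefficients of the $n$ variables all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. They asked what happens for larger $m$. We give a description of this kind for every $m$, with no assumption on the monomials or the bounds. An explicit version has $O(6^m)$ auxiliary variables, and it can be compressed to at most $(m+1)2^m$. Both versions can be separated in time polynomial in the input size and $2^m$. The second count is optimal up to a factor $O(m)$: we prove that the number of auxiliary variables needed in the worst case to keep the coefficients of the $n$ variables integral and bounded independently of $n$ is exactly $2^m-m-1$.
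\end{abstract}
\keywords{binary polynomial optimization, cardinality constraint, extended formulation}

\section{Introduction}

A multilinear polynomial in binary variables $x_1,\ldots,x_n$ turns into a linear function once each of its monomials is given a variable of its own \cite{fortet}. If the monomials are indexed by subsets $S_1,\ldots,S_m$ of $\{1,\ldots,n\}$, then all of the nonlinearity is carried by the \emph{multilinear set}
\[
Y=\Big\{(\delta,x)\in\{0,1\}^{m+n}:\ \delta_i=\prod_{j\in S_i}x_j,\ i=1,\ldots,m\Big\},
\]
and strong linear relaxations come from understanding $\conv(Y)$. Crama and Rodr\'iguez-Heck \cite{crama} described this polytope for $m=2$. Del Pia and Khajavirad described it when the sets $S_i$ form a $\gamma$-acyclic hypergraph \cite{dk18}, and gave a compact extended formulation in the $\beta$-acyclic case \cite{dk22}.

Adding a constraint $L\le\sum_jx_j\le U$ to $Y$ gives the \emph{cardinality constrained multilinear set} (CCMS). It arises, for instance, when Boolean decision rules are learned by column generation \cite{dgw}, and its quadratic case was studied by Mehrotra \cite{mehrotra}. Fischer, Fischer and McCormick obtained the convex hull under a matroid constraint, which covers the case $L=0$, when the monomials are nested \cite{ffm18} or are all the monomials on a given subset of the variables \cite{ffm22}. Chen, Dash and G\"unl\"uk treated two-sided bounds, first for nested monomials \cite{nested} and then for two arbitrary monomials \cite{two}.

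The description in \cite{two} has three attractive features. The number of auxiliary variables, namely two, does not depend on $n$. In each inequality the nonzero coefficients of the $n$ variables are all $+1$ or all $-1$; we call such a description a \emph{unit formulation}. Finally, separation is efficient. The paper ends by asking whether its results extend to any fixed number of monomials.

Two general approaches to this question are available. The first gives compact extended formulations, either by disjunctive programming \cite{balas,nested} or by the knowledge compilation method of Capelli, Del Pia and Di Gregorio \cite{cdd}, which handles all hypergraphs of logarithmic incidence treewidth. In both cases the number of auxiliary variables grows with $n$. The second closes the family $\{S_i\}$ under union and nonempty intersection. Provided that the cardinality bounds exclude no value of the enlarged vector $\delta$, the facets then have unit coefficients \cite[Proposition~2 and Lemma~5]{nested}. However, the closure can contain $2^{\binom{m}{\lfloor m/2\rfloor}}-1$ sets or more, which is doubly exponential in $m$.

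We show that a single exponential is both sufficient and necessary. Every CCMS has a unit formulation with at most $(m+1)2^m$ auxiliary variables, and it can be separated with one linear program and two minimum cuts. If the coefficients of the $n$ variables may be integers bounded by a function of $m$, then $2^m-m-1$ auxiliary variables are enough. Conversely, with one variable fewer the coefficients cannot be bounded in terms of $m$, no matter what the auxiliary variables stand for and how many inequalities are used. For $m=2$ we find that one of the two auxiliary variables of \cite{two} can be removed, and that no unit formulation can dispense with both in general.

Following \cite{nested,two}, we work with the complemented variables $z_j=1-x_j$, whose sum lies between $l=n-U$ and $u=n-L$.

Section~\ref{sec:prelim} introduces the auxiliary variables and the valid inequalities. Section~\ref{sec:hull} proves that they describe the convex hull, and Section~\ref{sec:sep} deals with separation. We reduce the number of auxiliary variables in Section~\ref{sec:reduce} and prove the lower bound in Section~\ref{sec:lower}.

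\section{Preliminaries}\label{sec:prelim}

Let $I=\{1,\ldots,m\}$ and $J=\{1,\ldots,n\}$ with $m,n\ge1$. Let $S_1,\ldots,S_m$ be arbitrary subsets of $J$, and let $0\le l\le u\le n$ be integers. The CCMS is
\[
\X=\Big\{(\delta,z)\in\{0,1\}^{m+n}:\ \delta_i=\prod_{j\in S_i}(1-z_j),\ i\in I,\ \ l\le\sum_{j\in J}z_j\le u\Big\}.
\]
For a vector $v$ and a set $Q$ of indices we write $v(Q)=\sum_{j\in Q}v_j$, and for a number $s$ we write $s^+=\max\{s,0\}$. A set $Z\subseteq J$ is \emph{feasible} if $l\le|Z|\le u$. The corresponding point of $\X$ is denoted by $(\delta^Z,z^Z)$, where $z^Z$ is the incidence vector of $Z$.

\begin{defn}\label{def:form}
A \emph{formulation} of $\conv(\X)$ with $k$ \emph{auxiliary variables} is a finite real system
\[
Az+A'\delta+A''y\le b,\qquad y\in\R^k,
\]
whose solution set projects onto $\conv(\X)$. It is a \emph{unit} formulation if every row of $A$ belongs to $\{0,1\}^n\cup\{0,-1\}^n$. It is \emph{$\Gamma$-bounded} if the entries of $A$ are integers of absolute value at most $\Gamma$.
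\end{defn}

Equations are treated as pairs of inequalities, and nothing is required of $A'$, $A''$ or $b$. In this language, the main theorem of \cite{two} gives the following.

\begin{thm}[Chen et al.\ {\cite[Theorem~13]{two}}]\label{thm:old}
Let $m=2$, $u\ge\max\{2,l+1\}$ and $2\le|S_i|\le n-l$ for $i=1,2$, and suppose that neither of $S_1,S_2$ contains the other. Then inequalities \cite[(3)--(23)]{two} are a unit formulation of $\conv(\X)$ with two auxiliary variables $\delta_0$ and $\delta_3$, which represent the monomials of $S_0=S_1\cap S_2$ and $S_3=S_1\cup S_2$.
\end{thm}

We rely on this theorem only in Remark~\ref{rmk:two}. Borrowing the names used in \cite{two}, we call an inequality \emph{type-1} if it does not involve $z$, and we call the inequalities of Section~\ref{sec:type2} \emph{type-2}.

\subsection{Auxiliary variables for the CCMS}

The \emph{signature} of $j\in J$ is the set $\sigma(j)=\{i\in I:j\in S_i\}$. For $Q\subseteq J$ let $\sigma(Q)=\{\sigma(j):j\in Q\}$, which is a family of subsets of $I$, and put $\cA=\sigma(J)$. The \emph{cells} $J_a=\{j\in J:\sigma(j)=a\}$, $a\in\cA$, partition $J$.

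A \emph{pattern} is a subset $H$ of $\cA$. We put $F(H)=\bigcup_{a\in H}a$ and call the pair $(F(H),|H|)$ the \emph{profile} of $H$. A profile $(F,h)$ satisfies $1\le h\le2^{|F|}$ unless it is $(\emptyset,0)$. Hence there are at most $3^m+1$ profiles.

For $F\subseteq I$ and $Q\subseteq J$, define
\[
d_F(Q)=\sum_{a\in\cA:\ a\subseteq F}\big(|Q\cap J_a|-1\big)^+ .
\]
This quantity is nondecreasing in $Q$. Let $Z$ be feasible and let $F=F(\sigma(Z))$. Then $\delta^Z_i=1$ if and only if $i\notin F$. Also, counting one element of each cell apart from the others gives
\begin{equation}\label{eq:count}
|Z'|=|\sigma(Z')|+d_F(Z')\qquad\text{for all }Z'\subseteq Z.
\end{equation}
We call a pattern with profile $(F,h)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
l-d_F(J)\le h\le u.
\end{equation}
By \eqref{eq:count}, the pattern $\sigma(Z)$ of a feasible set $Z$ is admissible. Let $\cH$ be the set of admissible patterns and $\cT$ the set of their profiles.

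We use a variable $\eta_a$ for each $a\in\cA$ and a variable $\lambda_{F,h}$ for each $(F,h)\in\cT$. For $H\in\cH$, let $\eta^H\in\{0,1\}^{\cA}$ be the incidence vector of $H$, and let $\lambda^H\in\{0,1\}^{\cT}$ be the unit vector of its profile. The \emph{lift} of a feasible set $Z$ is the point $(\delta^Z,z^Z,\eta^{\sigma(Z)},\lambda^{\sigma(Z)})$. Every lift satisfies
\begin{equation}\label{eq:delta}
\delta_i=\sum_{(F,h)\in\cT:\ i\notin F}\lambda_{F,h},\qquad i\in I.
\end{equation}

\subsection{Type-1 inequalities}

The auxiliary part of a lift belongs to the polytope
\[
P=\conv\{(\eta^H,\lambda^H):H\in\cH\}.
\]
Since $P$ is determined by $\cA$ and $\cT$, only finitely many such polytopes occur for each $m$. We describe $P$ by the standard device of turning a dynamic program into a flow model \cite{mrc}.

Write $\cA=\{a_1,\ldots,a_r\}$. For $k=0,\ldots,r$, create a node $(k,F,h)$ for each profile $(F,h)$ of a subset of $\{a_1,\ldots,a_k\}$. For $k=1,\ldots,r$, join each node $(k-1,F,h)$ by one arc to $(k,F,h)$ and by another to $(k,F\cup a_k,h+1)$, and let $\cE_k$ be the set of arcs of the second kind. The network has at most $2r(3^m+1)=O(6^m)$ arcs. For a vector $f$ indexed by the arcs, let $f^{\rm in}$ and $f^{\rm out}$ denote the total flow into and out of a node, and consider the system
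\begin{align}
f\ge0,\qquad f^{\rm out}(0,\emptyset,0)&=1,\label{eq:flow1}\\
f^{\rm in}(k,F,h)&=f^{\rm out}(k,F,h)&&\text{for all nodes with }0<k<r,\label{eq:flow2}\\
f^{\rm in}(r,F,h)&=\lambda_{F,h}&&\text{for all nodes }(r,F,h),\label{eq:flow3}\\
f(\cE_k)&=\eta_{a_k}&&\text{for }k=1,\ldots,r.\label{eq:flow4}
\end{align}
In \eqref{eq:flow3}, $\lambda_{F,h}$ stands for the constant $0$ when $(F,h)\notin\cT$.

\begin{lem}\label{lem:flow}
A point $(\eta,\lambda)$ lies in $P$ if and only if \eqref{eq:flow1}--\eqref{eq:flow4} hold for some $f$.
\end{lem}
\begin{proof}
The network is acyclic, so the solutions of \eqref{eq:flow1}--\eqref{eq:flow2} are the convex combinations of the paths from $(0,\emptyset,0)$ to the last layer. These paths are in bijection with the patterns: the path of $H$ uses an arc of $\cE_k$ exactly when $a_k\in H$, and it ends at $(r,F(H),|H|)$. Equations \eqref{eq:flow3} give weight zero to the patterns that are not admissible. Together with \eqref{eq:flow4}, they map the path of $H\in\cH$ to $(\eta^H,\lambda^H)$.
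\end{proof}

\subsection{Type-2 inequalities}\label{sec:type2}

Two families of inequalities link $z$ to the auxiliary variables. The first uses the upper bound $u$ and the second uses the lower bound $l$.

\begin{prop}\label{prop:valid}
For every $Q\subseteq J$, the lift of every feasible set satisfies
\begin{align}
z(Q)&\le\eta(\sigma(Q))+\sum_{(F,h)\in\cT}\min\{d_F(Q),\,u-h\}\,\lambda_{F,h},\label{eq:up}\\
-z(J\setminus Q)&\le-\eta(\cA\setminus\sigma(Q))-\sum_{(F,h)\in\cT}\big(l-h-d_F(Q)\big)^+\lambda_{F,h}.\label{eq:low}
\end{align}
\end{prop}
\begin{proof}
Let $Z$ be feasible, and let $H=\sigma(Z)$ have profile $(F,h)$. Taking $Z'=Z$ in \eqref{eq:count} shows that $l-h\le d_F(Z)\le u-h$. Taking $Z'=Z\cap Q$ shows that
\[
|Z\cap Q|\le|H\cap\sigma(Q)|+\min\{d_F(Q),d_F(Z)\},
\]
and \eqref{eq:up} follows. Subtracting the displayed inequality from $|Z|=|H|+d_F(Z)$, we get
\[
|Z\setminus Q|\ge|H\setminus\sigma(Q)|+\big(d_F(Z)-d_F(Q)\big)^+,
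\]
and \eqref{eq:low} follows.
\end{proof}

It is convenient to write both families in the common form
\begin{equation}\label{eq:common}
\chi^Tz\le\xi^T\eta+\sum_{(F,h)\in\cT}\varphi_F(h)\,\lambda_{F,h}.
\end{equation}
Here $\chi\in\{0,1\}^n\cup\{0,-1\}^n$ and $\xi\in\{0,\pm1\}^{\cA}$. Each $\varphi_F:\R\to\R$ is concave and piecewise linear with slopes in $\{0,\pm1\}$, and takes integer values at integers.

\section{An explicit description of the convex hull}\label{sec:hull}

We split an objective vector into its level sets and look for one feasible set that is best for all of them at once. This is the idea behind Edmonds' greedy algorithm \cite{edmonds}, and it was applied to the CCMS in \cite[Lemma~4]{nested}. There it requires a family that is closed under nonempty intersection. Working with patterns removes this requirement.

Fix an ordering $j_1,\ldots,j_n$ of $J$ and an integer $p\in\{0,\ldots,n\}$, and let $Q_k=\{j_1,\ldots,j_k\}$. The associated \emph{chain} is the following list of $n$ type-2 inequalities: the $k$th is \eqref{eq:up} with $Q=Q_k$ if $k\le p$, and is \eqref{eq:low} with $Q=Q_{k-1}$ if $k>p$. We denote its vector of $z$-coefficients by $\chi^k$, and the value of its right-hand side at $(\eta^H,\lambda^H)$ by $\rhs_k(H)$.

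\begin{lem}\label{lem:levels}
For every $\alpha\in\R^n$ there are a chain and a vector $w\in\R^n_+$ such that $\alpha=\sum_kw_k\chi^k$.
\end{lem}
\begin{proof}
Order $J$ so that $\alpha_{j_1}\ge\cdots\ge\alpha_{j_n}$, and let $p$ be the number of positive entries of $\alpha$. For $k=1,\ldots,n$, take $w_k=\alpha_{j_k}-\alpha_{j_{k+1}}$ if $k<p$, $w_k=|\alpha_{j_k}|$ if $k\in\{p,p+1\}$, and $w_k=\alpha_{j_{k-1}}-\alpha_{j_k}$ if $k>p+1$.
\end{proof}

\begin{lem}\label{lem:greedy}
For every chain and every $H\in\cH$ there is a feasible set $Z_H$ such that $F(\sigma(Z_H))=F(H)$ and $\chi^k(Z_H)=\rhs_k(H)$ for $k=1,\ldots,n$.
\end{lem}
\begin{proof}
Let $(F,h)$ be the profile of $H$. The \emph{leader} of a cell is its first element in the ordering. A \emph{follower} is an element, other than the leader, of a cell $J_a$ with $a\subseteq F$. The set $Q_k$ contains the leader of $J_a$ exactly when $a\in\sigma(Q_k)$. The followers that it contains are the first $d_F(Q_k)$ followers.

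Let $e=d_F(Q_p)$, and let $s$ be the integer in $[l-h,u-h]$ that is closest to $e$. Then
\begin{equation}\label{eq:s}
\min\{e,u-h\}\le s\le u-h\qquad\text{and}\qquad l-h\le s\le\max\{e,l-h\}.
\end{equation}
Together with \eqref{eq:adm} and $0\le e\le d_F(J)$, this gives $0\le s\le d_F(J)$. We may therefore let $Z_H$ consist of the leaders of the cells $J_a$, $a\in H$, and the first $s$ followers. As $|Z_H|=h+s$, this set is feasible. Its pattern may be larger than $H$, but the signature of every follower is contained in $F$, so $F(\sigma(Z_H))=F$. For $0\le k\le n$ we have
\begin{align*}
|Z_H\cap Q_k|&=|H\cap\sigma(Q_k)|+\min\{d_F(Q_k),s\},\\
|Z_H\setminus Q_k|&=|H\setminus\sigma(Q_k)|+\big(s-d_F(Q_k)\big)^+.
\end{align*}
If $k\le p$, then $d_F(Q_k)\le e$, and the first part of \eqref{eq:s} gives $\min\{d_F(Q_k),s\}=\min\{d_F(Q_k),u-h\}$. If $k\ge p$, then $d_F(Q_k)\ge e$, and the second part gives $(s-d_F(Q_k))^+=(l-h-d_F(Q_k))^+$. These are the values required for \eqref{eq:up} and \eqref{eq:low}, respectively.
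\end{proof}

The two lemmas yield a description that holds for every CCMS.

\begin{thm}\label{thm:explicit}
A point $(\delta,z)$ lies in $\conv(\X)$ if and only if there is $(\eta,\lambda)\in P$ such that \eqref{eq:delta} holds and \eqref{eq:up}--\eqref{eq:low} hold for all $Q\subseteq J$. Consequently, \eqref{eq:delta}--\eqref{eq:low} is a unit formulation of $\conv(\X)$ with $O(6^m)$ auxiliary variables.
\end{thm}
\begin{proof}
The stated conditions define a convex set. By Proposition~\ref{prop:valid} this set contains every lift, so the conditions are necessary.

Conversely, suppose that $(\delta,z,\eta,\lambda)$ satisfies them, and write $(\eta,\lambda)=\sum_{H\in\cH}\rho_H(\eta^H,\lambda^H)$ as a convex combination. Let $\alpha\in\R^n$ and $\beta\in\R^m$ be arbitrary. Take the chain and the vector $w$ of Lemma~\ref{lem:levels}, and the sets $Z_H$ of Lemma~\ref{lem:greedy}. Adding the inequalities of the chain with multipliers $w$ gives
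\[
\alpha^Tz\le\sum_{H\in\cH}\rho_H\sum_{k=1}^nw_k\rhs_k(H)=\sum_{H\in\cH}\rho_H\,\alpha(Z_H).
\]
Since $F(\sigma(Z_H))=F(H)$, equations \eqref{eq:delta} say that $\delta=\sum_H\rho_H\delta^{Z_H}$. Thus $\alpha^Tz+\beta^T\delta$ is at most a convex combination of values of the same linear function on $\X$. As $(\alpha,\beta)$ is arbitrary, $(\delta,z)\in\conv(\X)$. The last statement follows from Lemma~\ref{lem:flow}.
\end{proof}

\begin{rmk}
The formulation is smaller for structured families. If $\delta$ takes $\Delta$ distinct values as $z$ ranges over $\{0,1\}^n$, then there are $\Delta$ distinct sets $F(H)$. Hence $|\cA|\le\Delta$, there are at most $\Delta(\Delta+1)$ profiles, and the formulation has $O(\Delta^3)$ auxiliary variables. For nested sets, $\Delta\le m+1$.
\end{rmk}

\section{Separating valid inequalities}\label{sec:sep}

Constraints \eqref{eq:delta}--\eqref{eq:flow4} can be checked one by one, so we only need to separate the type-2 inequalities. Sums of truncated cardinality functions have a well-known representation by cuts (see, e.g., \cite{klt}). The positive parts in the definition of $d_F(Q)$ keep us from using it directly, and we remove them by passing to concave envelopes.

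\begin{prop}\label{prop:sep}
Let $(\hat z,\hat\eta,\hat\lambda)$ be a rational point with $\hat\lambda\ge0$. For each of the families \eqref{eq:up} and \eqref{eq:low}, a most violated inequality can be found in polynomial time, using one minimum cut computation in a network with at most $n+|\cT|+2$ nodes.
\end{prop}
\begin{proof}
Let $\kappa_h=u-h$ in the case of \eqref{eq:up}, and $\kappa_h=(l-h)^+$ in the case of \eqref{eq:low}. In both cases $\kappa_h\ge0$ for $(F,h)\in\cT$. In the second case, $(l-h-d)^+=\kappa_h-\min\{d,\kappa_h\}$ for all $d\ge0$. Up to a constant, the violation is therefore
\begin{equation}\label{eq:viol}
\hat z(Q)-\hat\eta(\sigma(Q))-\sum_{(F,h)\in\cT}\hat\lambda_{F,h}\min\{d_F(Q),\kappa_h\}.
\end{equation}
For $a\in\cA$ and $k\in\{0,\ldots,|J_a|-1\}$, let $\psi_a(k)$ be the maximum of $\hat z(Q)-\hat\eta(\sigma(Q))$ over the sets $Q\subseteq J_a$ with $(|Q|-1)^+=k$. These values and their maximizers are found by sorting $\hat z$ within $J_a$. Maximizing \eqref{eq:viol} amounts to maximizing $\sum_a\psi_a(v_a)-\Phi(v)$ over the integer vectors $v$ with $0\le v_a\le|J_a|-1$, where
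\[
\Phi(v)=\sum_{(F,h)\in\cT}\hat\lambda_{F,h}\min\Big\{\sum_{a\in\cA:\ a\subseteq F}v_a,\ \kappa_h\Big\}
\]
is concave and nondecreasing.

Replace each $\psi_a$ by its least concave majorant $\bar\psi_a$ on $[0,|J_a|-1]$, and let $v$ be an integer maximizer of the modified objective. Suppose that $\bar\psi_a(v_a)>\psi_a(v_a)$. Then $v_a$ is interior to an interval with integer endpoints such that $\bar\psi_a$ is affine on the interval and equals $\psi_a$ at its ends. The modified objective is convex in $v_a$ on this interval, so $v$ remains a maximizer when $v_a$ is moved to an endpoint. After doing this for each $a$, the two objectives agree at $v$. Since the modified objective dominates the original one, $v$ then maximizes the original objective too.

It remains to solve the modified problem. For $a\in\cA$ and $1\le k\le|J_a|-1$, create an item $(a,k)$ with score $\pi_{a,k}=\bar\psi_a(k)-\bar\psi_a(k-1)$. For a set $W$ of items, let $v^W_a$ be the number of its items with first component $a$. The scores are nonincreasing in $k$, so it suffices to maximize $\pi(W)-\Phi(v^W)$. As $\Phi$ is nondecreasing, items with nonpositive score can be discarded.

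Build a network whose nodes are a source, a sink, the remaining items and the elements of $\cT$. Join the source to $(a,k)$ with capacity $\pi_{a,k}$. Join $(a,k)$ to $(F,h)$ with capacity $\hat\lambda_{F,h}$ whenever $a\subseteq F$. Join $(F,h)$ to the sink with capacity $\kappa_h\hat\lambda_{F,h}$. The cheapest cut whose source side contains exactly the items in $W$ has capacity $\sum_{(a,k)\notin W}\pi_{a,k}+\Phi(v^W)$. A minimum cut thus gives an optimal $W$.
\end{proof}

\section{Reducing the number of auxiliary variables}\label{sec:reduce}

\subsection{Unit formulations}

The flow variables occur only in type-1 constraints. Projecting them out leaves a unit formulation with at most $2^m+3^m+1$ auxiliary variables. To lower the base from $3$ to $2$, we aggregate the variables $\lambda_{F,h}$ according to the residue of $h$ modulo $|F|$.

Call two profiles $(F,h),(F',h')\in\cT$ equivalent if $F=F'$ and $h\equiv h'$ modulo $\max\{|F|,1\}$. Let $\cC$ be the set of equivalence classes. For $c\in\cC$, let $F_c$ be the common first component of its profiles, let $K_c$ be the set of their second components, and let $M_c=\max\{|F_c|,1\}$. We have
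\[
|\cC|\le\sum_{F\subseteq I}\max\{|F|,1\}=m2^{m-1}+1.
\]
For each class we keep only the two quantities
\begin{equation}\label{eq:agg}
\nu_c=\sum_{h\in K_c}\lambda_{F_c,h},\qquad\mu_c=\sum_{h\in K_c}h\,\lambda_{F_c,h}.
\end{equation}
Let $\bar P$ be the image of $P$ under the linear map $(\eta,\lambda)\mapsto(\eta,\nu,\mu)$. The next lemma shows that every point of $\bar P$ has a preimage that is concentrated on two neighboring values of $h$ in each class.

\begin{lem}\label{lem:balance}
Given $(\eta,\nu,\mu)\in\bar P$, let $\lambda$ minimize $\sum_{(F,h)\in\cT}h^2\lambda_{F,h}$ subject to $(\eta,\lambda)\in P$ and \eqref{eq:agg}. Then for each $c\in\cC$ there is $t_c\in K_c$ such that $\lambda_{F_c,h}=0$ for all $h\in K_c\setminus\{t_c,t_c+M_c\}$.
\end{lem}
\begin{proof}
Write $(\eta,\lambda)=\sum_{H\in\cH}\rho_H(\eta^H,\lambda^H)$ as a convex combination. Suppose that the claim fails for $c$, and put $F=F_c$ and $M=M_c$. Then there are patterns $H,H'$ of positive weight whose profiles $(F,h),(F,h')$ belong to $c$ and satisfy $h\ge h'+2M$.

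For each $i\in F$ choose a member of $H$ that contains $i$. This gives $W\subseteq H$ with $F(W)=F$ and $|W|\le M$. Since $|H\setminus(H'\cup W)|\ge h-h'-M\ge M$, we can pick $G\subseteq H\setminus(H'\cup W)$ with $|G|=M$. The patterns $H\setminus G$ and $H'\cup G$ have profiles $(F,h-M)$ and $(F,h'+M)$. Their sizes lie between $h'$ and $h$, so they satisfy \eqref{eq:adm}, and their profiles belong to $c$.

Move weight $\epsilon=\min\{\rho_H,\rho_{H'}\}$ from $H$ to $H\setminus G$, and the same weight from $H'$ to $H'\cup G$. This changes none of $\eta,\nu,\mu$. It decreases the objective by $2\epsilon M(h-h'-M)>0$, a contradiction.
\end{proof}

In the new variables, \eqref{eq:delta} reads
\begin{equation}\label{eq:delta2}
\delta_i=\sum_{c\in\cC:\ i\notin F_c}\nu_c,\qquad i\in I.
\end{equation}
With each type-2 inequality \eqref{eq:common} and each $t\in\prod_{c\in\cC}K_c$ we associate the inequality
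\begin{equation}\label{eq:secant}
\chi^Tz\le\xi^T\eta+\sum_{c\in\cC}\Big[\varphi_{F_c}(t_c)\,\nu_c+\frac{\varphi_{F_c}(t_c+M_c)-\varphi_{F_c}(t_c)}{M_c}\,(\mu_c-t_c\nu_c)\Big].
\end{equation}

\begin{thm}\label{thm:unit}
The constraints $(\eta,\nu,\mu)\in\bar P$, \eqref{eq:delta2} and \eqref{eq:secant} give a unit formulation of $\conv(\X)$ with at most $(m+1)2^m$ auxiliary variables. Its separation problem can be solved in time polynomial in $2^m$, $n$ and the encoding length of the point to be separated.
\end{thm}
\begin{proof}
Fix an inequality \eqref{eq:secant}, and let $\ell_c$ be the affine function that agrees with $\varphi_{F_c}$ at $t_c$ and $t_c+M_c$. When \eqref{eq:agg} holds, the bracket in \eqref{eq:secant} equals $\sum_{h\in K_c}\ell_c(h)\lambda_{F_c,h}$. No element of $K_c$ lies strictly between $t_c$ and $t_c+M_c$, so concavity gives $\ell_c\ge\varphi_{F_c}$ on $K_c$. Hence \eqref{eq:common}, \eqref{eq:agg} and $\lambda\ge0$ imply \eqref{eq:secant}. By Theorem~\ref{thm:explicit}, every point of $\conv(\X)$ extends to a solution of the new system.

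Conversely, let $(\delta,z,\eta,\nu,\mu)$ be a solution, and take $\lambda$ and $t$ from Lemma~\ref{lem:balance}. For this choice, the right-hand side of each inequality \eqref{eq:common} equals that of the associated inequality \eqref{eq:secant}. Thus $(\delta,z,\eta,\lambda)$ meets the conditions of Theorem~\ref{thm:explicit}, and $(\delta,z)\in\conv(\X)$.

The polytope $\bar P$ is described by finitely many inequalities that do not involve $z$, so we have a unit formulation. It has $|\cA|+2|\cC|\le(m+1)2^m+2$ auxiliary variables. Two of them can be substituted out, without affecting the coefficients of $z$, by the equations $\sum_c\nu_c=1$ and $\sum_c\mu_c=\eta(\cA)$, which hold on $\bar P$.

To separate a point, first check \eqref{eq:delta2}. Then solve the problem of Lemma~\ref{lem:balance}, which by Lemma~\ref{lem:flow} is a linear program with $O(6^m)$ variables and constraints. If it is infeasible, a Farkas certificate gives a violated inequality that is valid for $\bar P$. Otherwise we obtain $\lambda$ and $t$, and apply Proposition~\ref{prop:sep}. A violated inequality \eqref{eq:common} gives a violated inequality \eqref{eq:secant} with this $t$. If there is none, then all inequalities \eqref{eq:secant} hold by the first paragraph.
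\end{proof}

\subsection{Formulations with bounded coefficients}

If larger coefficients on $z$ are allowed, it is enough to add the monomials of the unions of the sets $S_i$. For each $K\subseteq I$ with $|K|\ge2$, introduce a variable $\delta_K$ for the product $\prod_{i\in K}\delta_i$. There are $2^m-m-1$ such variables. Put $\delta_\emptyset=1$ and $\delta_{\{i\}}=\delta_i$. As in \cite{sa}, the affine expression
\[
\theta_F=\sum_{K\subseteq F}(-1)^{|K|}\delta_{K\cup(I\setminus F)},\qquad F\subseteq I,
\]
is the linearization of $\prod_{i\in F}(1-\delta_i)\prod_{i\notin F}\delta_i$. M\"obius inversion gives the identities
\begin{equation}\label{eq:mobius}
\sum_{F\subseteq I}\theta_F=1,\qquad\sum_{F\subseteq I\setminus\{i\}}\theta_F=\delta_i,\quad i\in I.
\end{equation}
Let $\cF=\{F(\sigma(Z)):Z\text{ feasible}\}$, which equals $\{F(H):H\in\cH\}$ by Lemma~\ref{lem:greedy}. For $F\in\cF$ and $\alpha\in\R^n$, let
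\[
g_F(\alpha)=\max\{\alpha(Z):Z\text{ feasible},\ F(\sigma(Z))=F\}.
\]
Finally, put $R=2^m+3^m+1$ and $\Gamma_m=(R+1)!\,2^{(m+1)R}$.

\begin{thm}\label{thm:bounded}
The following system is a $\Gamma_m$-bounded formulation of $\conv(\X)$ with $2^m-m-1$ auxiliary variables:
\begin{align}
&\theta_F\ge0\quad(F\in\cF),\qquad\theta_F=0\quad(F\subseteq I,\ F\notin\cF),\label{eq:theta}\\
&\alpha^Tz\le\sum_{F\in\cF}g_F(\alpha)\,\theta_F\qquad(\alpha\in\Z^n,\ \|\alpha\|_\infty\le\Gamma_m).\label{eq:alpha}
\end{align}
\end{thm}
\begin{proof}
For a feasible set $Z$, setting $\delta_K=\prod_{i\in K}\delta^Z_i$ makes $\theta$ the unit vector of $F(\sigma(Z))$. Hence the system is valid. For the converse, it suffices to show that every solution satisfies the inequality in \eqref{eq:alpha} for every real vector $\alpha$. Indeed, \eqref{eq:mobius} and \eqref{eq:theta} then give
\[
\alpha^Tz+\beta^T\delta\le\max_{F\in\cF}\big(g_F(\alpha)+\beta(I\setminus F)\big)
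\]
for all $(\alpha,\beta)$, and the right-hand side is the maximum of this linear function over $\X$.

Let $\alpha^*\in\R^n$. By Lemma~\ref{lem:levels}, there are a chain and $w^*\ge0$ with $\alpha^*=\alpha^{w^*}$, where $\alpha^w=\sum_kw_k\chi^k$. For all $w\ge0$ and $F\in\cF$ we have
\[
g_F(\alpha^w)=\max\Big\{\sum_{k=1}^nw_k\rhs_k(H):\ H\in\cH,\ F(H)=F\Big\}.
\]
Here ``$\le$'' follows from Proposition~\ref{prop:valid} and ``$\ge$'' from Lemma~\ref{lem:greedy}. Let $H_F$ attain this maximum for $w=w^*$, and consider the pointed polyhedral cone
\[
\Omega=\Big\{w\in\R^n_+:\ \sum_{k=1}^nw_k\big(\rhs_k(H_{F(H)})-\rhs_k(H)\big)\ge0\ \text{ for all }H\in\cH\Big\}.
\]
It contains $w^*$, and every function $w\mapsto g_F(\alpha^w)$ is linear on it. The inequality for $\alpha^*$ is therefore a nonnegative combination of the inequalities for the vectors $\alpha^w$, where $w$ runs over generators of the extreme rays of $\Omega$.

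Consider the matrix of the constraints indexed by $\cH$ in the definition of $\Omega$. By the properties listed after \eqref{eq:common}, its entries are integers of absolute value at most $2|\cA|\le2^{m+1}$. Its rank is at most $|\cA|+|\cT|\le R$, because $\rhs_k(H)$ is a linear function of $(\eta^H,\lambda^H)$. An extreme ray with $s$ nonzero entries is determined by $s-1$ rows of this matrix that are linearly independent on its support. Hence $s\le R+1$, and by Cramer's rule the ray has an integer generator $w$ with entries at most $R!\,2^{(m+1)R}$. Then $\alpha^w$ is integral and $\|\alpha^w\|_\infty\le\sum_kw_k\le\Gamma_m$, so its inequality occurs in \eqref{eq:alpha}.
\end{proof}

\section{A lower bound on the number of auxiliary variables}\label{sec:lower}

If a formulation has $k$ auxiliary variables, then each facet of its projection is a combination of at most $k+1$ of its inequalities. Conforti, Di Summa and Faenza \cite{cdf} bound the number of auxiliary variables for unions of polytopes by a related argument that counts facets. Here the number of inequalities is unrestricted, so we instead construct a single facet whose coefficients are too generic to be such a combination. The use of algebraic dependence for this purpose is in the spirit of \cite{frt}.

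Throughout this section $m\ge2$, $\cD$ is the family of all proper subsets of $I$ (including $\emptyset$), and $D=|\cD|=2^m-1$. Given a positive integer $N$ and a vector $q\in\{1,\ldots,N\}^{\cD}$, we define an instance as follows. Let $l=mDN$. The ground set $J$ is the disjoint union of blocks $B_F$ ($F\in\cD$) and $C_F$ ($F\subseteq I$) with
\[
|B_F|=l\quad\text{and}\quad|C_F|=q_F\quad\text{for }F\in\cD,\qquad|C_I|=l.
\]
The set $S_i$ is the union of the blocks whose subscript contains $i$, and $u=n$. We denote the resulting CCMS by $X(N,q)$, and put
\begin{equation}\label{eq:tau}
\tau_F=l-\sum_{a\subseteq F}q_a,\qquad F\in\cD.
\end{equation}
Then $n\le(D+2)l$ and $1\le(1-1/m)\,l\le\tau_F<l$.

\begin{lem}\label{lem:facet}
The polytope $\conv(X(N,q))$ is full-dimensional. Moreover, there is a vector $\beta\in\R^m$ with positive entries such that
\begin{equation}\label{eq:facet}
\sum_{F\in\cD}\frac{\beta(I\setminus F)}{\tau_F}\,z(B_F)\ge\beta^T\delta
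\end{equation}
defines one of its facets.
\end{lem}
\begin{proof}
We first check that \eqref{eq:facet} is valid when $\beta$ is the all-ones vector. Let $a\subsetneq F\in\cD$ and $s=m-|F|$. Then $s\le m-1$, so
\[
\frac{m-|a|}{\tau_a}\ge\frac{s+1}{l}\ge\frac{s}{(1-1/m)\,l}\ge\frac{m-|F|}{\tau_F}.
\]
Let $Z$ be feasible and $F=F(\sigma(Z))$. The right-hand side of \eqref{eq:facet} equals $m-|F|$, so there is nothing to prove if $F=I$. Otherwise $Z$ is contained in the blocks $B_a$ and $C_a$ with $a\subseteq F$, and at least $\tau_F$ of its elements lie in the blocks $B_a$. Each of these elements has coefficient at least $(m-|F|)/\tau_F$, which proves validity.

Let $C=\bigcup_{F\subseteq I}C_F$. The inequality just proved is tight at the following feasible sets:
\begin{enumerate}
\item[(a)] $C$, and $C\setminus\{j\}$ for $j\in C$. These sets meet $C_I$, so they have $\delta=0$.
\item[(b)] $B\cup\bigcup_{a\subseteq F}C_a$ for $F\in\cD$ and $B\subseteq B_F$ with $|B|=\tau_F$. For these sets, $\delta_i=1$ exactly when $i\notin F$.
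\end{enumerate}
Let $\alpha^Tz-\beta^T\delta\ge\gamma$ be any valid inequality with $(\alpha,\beta)\ne0$ that is tight at all these sets. By (a), $\alpha$ vanishes on $C$ and $\gamma=0$. By (b) and $1\le\tau_F<|B_F|$, the vector $\alpha$ takes a single value $\omega_F$ on $B_F$, and $\tau_F\omega_F=\beta(I\setminus F)$. So the inequality has the form \eqref{eq:facet}.

Next we show that all entries of $\beta$ are positive. Validity at $C\cup\{j\}$ with $j\in B_\emptyset$ gives $\omega_\emptyset\ge0$. For $i\in I$, consider the feasible set made of $C_\emptyset$, $C_{\{i\}}$ and $\tau_{\{i\}}$ elements of $B_\emptyset$. Validity at this set gives
\[
\tau_{\{i\}}\omega_\emptyset\ge\beta(I)-\beta_i=\tau_\emptyset\omega_\emptyset-\beta_i,
\]
that is, $\beta_i\ge q_{\{i\}}\omega_\emptyset\ge0$. If $\omega_\emptyset=0$, then $\beta(I)=0$, whence $\beta=0$ and $\alpha=0$, which we excluded. Thus $\omega_\emptyset>0$ and every $\beta_i$ is positive.

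If $X(N,q)$ satisfied a nontrivial equation, then both of its directions would be inequalities of this kind, and both $\beta$ and $-\beta$ would be positive. Hence the polytope is full-dimensional. The points in (a) and (b) then lie in a proper face, and so in a facet. By the above, the inequality of this facet has the required form.
\end{proof}

The next lemma will let us choose $q$ so that the coefficient vector in \eqref{eq:facet} avoids any given finite collection of subspaces of small dimension.

\begin{lem}\label{lem:poly}
Let $V$ be a linear subspace of $\R^{\cD}$ of dimension at most $D-m$. There is a nonzero real polynomial $\Psi_V$ in $D$ variables, of total degree less than $D^D$, that vanishes at the point $\big(\beta(I\setminus F)/\omega_F\big)_{F\in\cD}$ whenever $\beta\in\R^m$ and $\omega\in V$ have positive entries.
\end{lem}
\begin{proof}
Scaling $\beta$ and $\omega$ by the same factor, we may assume that $\beta_1=1$. Then $\beta(I\setminus F)$ and $\omega_F$ are affine functions of at most $D-1$ parameters, namely $\beta_2,\ldots,\beta_m$ and the coordinates of $\omega$ in a basis of $V$. Let $e=D^{D-1}-1$. For each $s\in\{0,\ldots,e\}^{\cD}$, the product
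\[
\prod_{F\in\cD}\beta(I\setminus F)^{s_F}\,\omega_F^{\,e-s_F}
\]
is a polynomial of degree at most $De$ in these parameters. The space of all such polynomials has dimension at most
\[
(De+1)^{D-1}<D^{D-1}(e+1)^{D-1}=(e+1)^D.
\]
The $(e+1)^D$ products therefore satisfy a nontrivial linear relation, say with coefficients $\zeta_s$. Dividing this relation by $\prod_F\omega_F^e$ shows that $\Psi_V(\tau)=\sum_s\zeta_s\prod_F\tau_F^{s_F}$ vanishes at the required points. Its total degree is at most $De<D^D$.
\end{proof}

\begin{thm}\label{thm:lower}
For all integers $m\ge2$ and $\Gamma\ge1$ there is a CCMS with $m$ monomials, $u=n$ and
\[
n\le m(D+2)D^{D+1}(2\Gamma+1)^{D(D-m)}
\]
such that every $\Gamma$-bounded formulation of its convex hull has at least $2^m-m-1$ auxiliary variables.
\end{thm}
\begin{proof}
Note that $2^m-m-1=D-m$. Let $\cV$ be the collection of subspaces of $\R^{\cD}$ spanned by $D-m$ vectors from $\{-\Gamma,\ldots,\Gamma\}^{\cD}$, with zero vectors and repetitions allowed. Put $N=D^D(2\Gamma+1)^{D(D-m)}$. Since $|\cV|\le(2\Gamma+1)^{D(D-m)}$, the product $\Psi=\prod_{V\in\cV}\Psi_V$ is a nonzero polynomial of total degree less than $N$.

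With $l=mDN$ fixed, \eqref{eq:tau} defines an affine map $q\mapsto\tau$ on $\R^{\cD}$. It is invertible, as its matrix is triangular with diagonal entries $-1$. So $\Psi(\tau)$ is a nonzero polynomial in $q$ of degree less than $N$, and it cannot vanish on all of $\{1,\ldots,N\}^{\cD}$. Choose $q$ in this grid with $\Psi(\tau)\ne0$. The instance $X(N,q)$ satisfies the stated bound on $n$.

Suppose that $Az+A'\delta+A''y\le b$ is a $\Gamma$-bounded formulation of $\conv(X(N,q))$ with $k\le D-m-1$ auxiliary variables. By Farkas' lemma, its projection is described by the inequalities $v^T(Az+A'\delta)\le v^Tb$, where $v$ runs over the extreme rays of the cone $\{v\ge0:v^TA''=0\}$. Each such $v$ has at most $k+1\le D-m$ nonzero entries. The polytope is full-dimensional, so the facet inequality of Lemma~\ref{lem:facet} is one of these inequalities up to scaling. Its vector of $z$-coefficients thus lies in the span of at most $D-m$ rows of $A$.

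Restrict these vectors to one coordinate from each block $B_F$. We find that the positive vector $\omega=\big(\beta(I\setminus F)/\tau_F\big)_{F\in\cD}$ belongs to some $V\in\cV$. Since $\tau_F=\beta(I\setminus F)/\omega_F$, Lemma~\ref{lem:poly} gives $\Psi_V(\tau)=0$. This contradicts the choice of $q$.
\end{proof}

In particular, for fixed $m$, formulations with fewer than $2^m-m-1$ auxiliary variables and integer $z$-coefficients need coefficients as large as a positive power of $n$ on some instances. A unit formulation is $1$-bounded, so Theorems~\ref{thm:unit}, \ref{thm:bounded} and~\ref{thm:lower} together give our main result.

\begin{thm}\label{thm:main}
Let $m\ge2$.
\begin{enumerate}
\item[(i)] The least $k$ such that the convex hull of every CCMS with $m$ monomials has a unit formulation with at most $k$ auxiliary variables satisfies $2^m-m-1\le k\le(m+1)2^m$.
\item[(ii)] The least $k$ such that, for some $\Gamma$ depending only on $m$, the convex hull of every CCMS with $m$ monomials has a $\Gamma$-bounded formulation with at most $k$ auxiliary variables is exactly $2^m-m-1$.
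\end{enumerate}
\end{thm}

For $m=2$ the lower bound equals $1$, and the instances $X(N,q)$ satisfy the assumptions of Theorem~\ref{thm:old}. Under these assumptions the bound is attained by a unit formulation.

\begin{rmk}\label{rmk:two}
The variable $\delta_3$ can be removed from Theorem~\ref{thm:old}. Write each inequality of that system with all variables on the left of a ``$\le$'' sign. Then $\delta_3$ has a negative coefficient only in
\begin{equation}\label{eq:d3}
-\delta_3\le0,\qquad\delta_1+\delta_2-\delta_0-\delta_3\le0,
\end{equation}
in \cite[(15)]{two} when $|Q\setminus S_0|<u$, and in \cite[(20)]{two} when $|Q\cup S_0|>n-l$. The last two are redundant. The former is \cite[(14)]{two} plus $u-|Q\setminus S_0|$ times the second inequality of \eqref{eq:d3}, and the latter is \cite[(19)]{two} plus $l+|Q\cup S_0|-n$ times the same inequality. Once they are deleted, Fourier--Motzkin elimination of $\delta_3$ only adds multiples of \eqref{eq:d3} to the other inequalities. This leaves the coefficients of $z$ unchanged, and gives a unit formulation whose only auxiliary variable is $\delta_0$.
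\end{rmk}

\section{Conclusions}

The convex hull of a CCMS with any number of monomials has a unit formulation whose number of auxiliary variables is independent of $n$, and the best possible number is $2^{m+O(\log m)}$. For bounded coefficients the best possible number is exactly $2^m-m-1$, and it is attained by the monomials of the unions of the sets $S_i$.

Three points are left open. For unit formulations with $m\ge3$, the bounds of Theorem~\ref{thm:main}(i) differ by a factor of order $m$. The type-1 part $\bar P$ of the formulation in Theorem~\ref{thm:unit} is given as the projection of an explicit flow system, and we have not listed its facets. Finally, the constant $\Gamma_m$ is doubly exponential in $m$, and we do not know how far it can be lowered.

\begin{thebibliography}{99}

\bibitem{balas}
Egon Balas.
\newblock Disjunctive programming.
\newblock {\em Annals of Discrete Mathematics}, 5:3--51, 1979.

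\bibitem{cdd}
Florent Capelli, Alberto Del~Pia, and Silvia Di~Gregorio.
\newblock A knowledge compilation take on binary polynomial optimization.
\newblock arXiv:2311.00149.

\bibitem{nested}
Rui Chen, Sanjeeb Dash, and Oktay G{\"u}nl{\"u}k.
\newblock Convexifying multilinear sets with cardinality constraints: Structural properties, nested case and extensions.
\newblock arXiv:2007.15725.

\bibitem{two}
Rui Chen, Sanjeeb Dash, and Oktay G{\"u}nl{\"u}k.
\newblock Multilinear sets with two monomials and cardinality constraints.
\newblock {\em Discrete Applied Mathematics}, 2023. Numbering refers to arXiv:2105.10771.

\bibitem{cdf}
Michele Conforti, Marco Di~Summa, and Yuri Faenza.
\newblock Balas formulation for the union of polytopes is optimal.
\newblock {\em Mathematical Programming}, 180:311--326, 2020.

\bibitem{crama}
Yves Crama and Elisabeth Rodr{\'\i}guez-Heck.
\newblock A class of valid inequalities for multilinear 0--1 optimization problems.
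\newblock {\em Discrete Optimization}, 25:28--47, 2017.

\bibitem{dgw}
Sanjeeb Dash, Oktay G{\"u}nl{\"u}k, and Dennis Wei.
\newblock Boolean decision rules via column generation.
\newblock {\em Advances in Neural Information Processing Systems}, 31, 2018.

\bibitem{dk18}
Alberto Del~Pia and Aida Khajavirad.
\newblock The multilinear polytope for acyclic hypergraphs.
\newblock {\em SIAM Journal on Optimization}, 28(2):1049--1076, 2018.

\bibitem{dk22}
Alberto Del~Pia and Aida Khajavirad.
\newblock A polynomial-size extended formulation for the multilinear polytope of beta-acyclic hypergraphs.
\newblock arXiv:2212.11239.

\bibitem{edmonds}
Jack Edmonds.
\newblock Submodular functions, matroids, and certain polyhedra.
\newblock In {\em Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{frt}
Samuel Fiorini, Thomas Rothvo{\ss}, and Hans~Raj Tiwary.
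\newblock Extended formulations for polygons.
\newblock {\em Discrete \& Computational Geometry}, 48:658--668, 2012.

\bibitem{ffm18}
Anja Fischer, Frank Fischer, and S.~Thomas McCormick.
\newblock Matroid optimisation problems with nested non-linear monomials in the objective function.
\newblock {\em Mathematical Programming}, 169(2):417--446, 2018.

\bibitem{ffm22}
Anja Fischer, Frank Fischer, and S.~Thomas McCormick.
\newblock Matroid optimization problems with monotone monomials in the objective.
\newblock {\em Discrete Applied Mathematics}, 308:20--35, 2022.

\bibitem{fortet}
Robert Fortet.
\newblock Applications de l'alg{\`e}bre de {B}oole en recherche op{\'e}rationnelle.
\newblock {\em Revue Fran{\c c}aise de Recherche Op{\'e}rationnelle}, 4:17--26, 1960.

\bibitem{klt}
Pushmeet Kohli, Lubor Ladick{\'y}, and Philip H.~S. Torr.
\newblock Robust higher order potentials for enforcing label consistency.
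\newblock {\em International Journal of Computer Vision}, 82(3):302--324, 2009.

\bibitem{mrc}
R.~Kipp Martin, Ronald~L. Rardin, and Brian~A. Campbell.
\newblock Polyhedral characterization of discrete dynamic programming.
\newblock {\em Operations Research}, 38(1):127--138, 1990.

\bibitem{mehrotra}
Anuj Mehrotra.
\newblock Cardinality constrained {B}oolean quadratic polytope.
\newblock {\em Discrete Applied Mathematics}, 79(1--3):137--154, 1997.

\bibitem{sa}
Hanif~D. Sherali and Warren~P. Adams.
\newblock A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems.
\newblock {\em SIAM Journal on Discrete Mathematics}, 3(3):411--430, 1990.

\end{thebibliography}
\end{document}
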